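# How Close Can a Finite Subgroup Come to the $t$-Test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-test is the invariance test of the orthogonal group. Koning and Hemerik showed that a well-chosen finite subgroup can recover more of its power than a Monte Carlo sample of the same size. We determine how much power the best finite subgroup recovers when its order is unrestricted.

We consider one-sided testing in the normal location model, with a fixed non-centrality and a fixed level outside a finite exceptional set. The level $.05$ is allowed. The smallest power loss has order $n^{-8}$ along a set of sample sizes $n$ of density one. It has order $n^{-16}$ along the powers of two, and never has smaller order than this. Hence, for almost all $n$, a Monte Carlo test with a constant times $n^8$ draws is more powerful than every finite subgroup test.

The proofs also show that in all large dimensions no orbit of a finite group is a spherical 16-design, while 15-design orbits exist when the dimension is a large power of two. The lower bounds use the classification of finite simple groups.

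*keywords: group-invariance test; subgroup; power loss; spherical design; Clifford group*

## 1 Introduction

An invariance test remains valid when its group of transformations is replaced by a subgroup (Chung and Fraser, 1958). Koning and Hemerik (2022) turned this into a design problem: select the subgroup to obtain high power. In the normal location model, their *oracle* subgroups of the orthogonal group outperform equally large Monte Carlo samples.

Oracle subgroups have at most $n$ elements, so further gains require larger subgroups. A Monte Carlo test approaches the power of the $t$-test as the number of draws grows. Finite subgroups, however, cannot become dense in the orthogonal group when $n\ge3$. We ask how much power this costs.

### 1.1 Earlier work

In the normal model, the $t$-test is at least as powerful as any subgroup test (Lehmann and Stein, 1949; Koning, 2024). The full sign-flipping test loses a vanishing amount of power (Hoeffding, 1952), and has zero asymptotic deficiency (Albers et al., 1976). Jöckel (1986) studies the loss from Monte Carlo sampling. We know of no earlier lower bound on the loss that covers all finite subgroups.

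On the geometric side, Green (2020) shows that every finite orbit in high dimension lies close to a hyperplane. Closer to our problem is the study of orbits that are spherical designs (Delsarte et al., 1977; Goethals and Seidel, 1979; Bannai, 1984). Sidelnikov (1999) shows that orbits of the real Clifford group are 7-designs. Building on Runge (1996), Nebe et al. (2001) describe the invariants of this group and propose starting from their zeros to obtain stronger designs. We use that idea.

Guralnick and Tiep (2005, 2008) and Tiep (2006) classify finite groups by how their small tensor powers decompose. For groups that preserve a complex structure, their results give the first part of our Theorem 3. For other groups, an additional summand in a tensor power need not yield an additional invariant polynomial, so we use a different argument.

### 1.2 Contribution

We obtain the following orders for the power loss relative to the $t$-test, under the assumptions of Section 2.

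| Transformations | Power loss |
|---|---|
| $M$ Monte Carlo draws | $M^{-1}$ |
| any oracle subgroup | at least $n^{-1}$ |
| all sign flips, for the sample mean | $n^{-3}$ |
| best finite subgroup, almost all $n$ | $n^{-8}$ |
| best finite subgroup, $n$ a power of two | $n^{-16}$ |
| any finite subgroup, all large $n$ | at least $n^{-16}$ |

Section 4 bounds the loss in both directions by polynomial moments of what Koning and Hemerik call the leak distribution. Section 5 determines how small these moments can be. Proofs not given in the text are in the appendix.

## 2 Background: subgroup tests in the location model

We observe
$$X=\iota\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),$$
where $\iota$ is a known unit vector, and test $\mu=0$ against $\mu>0$. All our tests are scale invariant, so the unit variance is only a normalization.

We fix the level $\alpha\in(0,1)$ and the alternative $\mu>0$, and let $n$ be large. Positive constants $c,C$ may depend on $\alpha$, $\mu$ and parameters described as fixed. They never depend on $n$, $\iota$ or the subgroup.

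Let $\mathcal H$ be the orthogonal group. For a finite subgroup $\mathcal S$, let $\bar S$ be uniform on $\mathcal S$. The subgroup-invariance test is
$$\phi^{\mathcal S}(X)=\mathbb I\{\mathbb P_{\bar S}(\iota'\bar SX\ge\iota'X)\le\alpha\}.$$
Using $\mathcal H$ in place of $\mathcal S$ gives the one-sided $t$-test $\phi^{\mathcal H}$. We define
$$\Delta(\mathcal S)=\mathbb E_\mu\phi^{\mathcal H}-\mathbb E_\mu\phi^{\mathcal S},\qquad \Delta_n^*=\inf\{\Delta(\mathcal S):\mathcal S\subset\mathcal H\text{ a finite subgroup}\}.$$

The $M$-draw Monte Carlo test uses the identity and $M-1$ independent uniform draws from $\mathcal H$. We need its familiar rate, uniformly in $n$.

**Proposition 1.** *For all large $n$ and $M$, the power loss of the $M$-draw Monte Carlo test lies between $c/M$ and $C/M$.*

A lower bound on $\Delta_n^*$ must exclude some levels, since $\{I,-I\}$ reproduces the $t$-test at $\alpha=1/2$. Let $z$ be the upper $\alpha$-quantile of the standard normal distribution, and $\mathrm{He}_j$ the $j$th probabilists' Hermite polynomial.

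**Condition A.** $\mathrm{He}_j(z)\ne0$ for $1\le j\le15$.

This excludes finitely many levels. It holds at $\alpha=.05$, where the smallest of the fifteen absolute values is $|\mathrm{He}_3(z)|\approx.48$.

## 3 The best finite subgroup

**Theorem 1.** *Assume Condition A. There is a set $\mathcal E$ of integers, with $O(x/\log x)$ elements up to $x$, such that the following hold for all large $n$.*

1. *$cn^{-16}\le\Delta_n^*\le Cn^{-8}$.*
2. *If $n\notin\mathcal E$, then $\Delta_n^*\ge cn^{-8}$.*
3. *If $n$ is a power of two, then $\Delta_n^*\le Cn^{-16}$.*

*The upper bounds do not require Condition A.*

The upper bounds are attained by suitably rotated copies of the signed permutation group and the real Clifford group. Proposition 1 converts the theorem into the largest number of draws that a finite subgroup can replace.

**Corollary 1.** *Assume Condition A and let $n$ be large. A Monte Carlo test with at least $Cn^{16}$ draws is more powerful than every finite subgroup test. If $n\notin\mathcal E$, then $Cn^8$ draws suffice. Neither exponent can be lowered.*

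## 4 Power and the leak distribution

The leak distribution of $\mathcal S$ is the law of $\iota'\bar S\iota$. Koning and Hemerik link consistency to the largest leak of a non-identity element. At a fixed level, we use its moments instead.

Let $\mathrm{Harm}_j$ be the space of homogeneous harmonic polynomials of degree $j$, with the inner product given by the uniform distribution on the unit sphere. For fixed $j$, its dimension $N_j$ has order $n^j$. Let $Q_j$ be the corresponding Gegenbauer polynomial, scaled so that $Q_j(1)=1$. We define the *leak moments*
$$\lambda_j=\mathbb E\,Q_j(\iota'\bar S\iota).$$
The reproducing kernel of $\mathrm{Harm}_j$ is $N_jQ_j(x'y)$. Averaging it over $\mathcal S$ gives
$$N_j\lambda_j=\sum_f f(\iota)^2,\tag{1}$$
where $f$ runs through an orthonormal basis of the $\mathcal S$-invariant elements of $\mathrm{Harm}_j$. In particular, $\lambda_j\ge0$. The orbit $\mathcal S\iota$ is a spherical $t$-design exactly when $\lambda_1=\dots=\lambda_t=0$.

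**Theorem 2.** *The following hold for all large $n$ and all finite subgroups $\mathcal S$.*

1. *Fix $j\ge1$ with $\mathrm{He}_{j-1}(z)\neq0$. Then $\Delta(\mathcal S)\ge c\lambda_j$.*
2. *Fix an even $K\ge2$ and a constant $B$. If $\lambda_j\le Bn^{-j/2}$ for $1\le j\le K$, then*
$$\Delta(\mathcal S)\le C(\lambda_1+\dots+\lambda_K+n^{-K/8}).$$

**Example 1.** An oracle subgroup has $\iota'S\iota=0$ for all $S\ne I$. Then $\lambda_1=1/|\mathcal S|\ge1/n$, so its loss is at least $c/n$.

**Example 2.** Take the full sign-flipping group and $\iota=n^{-1/2}(1,\dots,1)'$. The leak is an average of $n$ independent signs. Its first three moments match those of a coordinate of a uniform unit vector, so $\lambda_1=\lambda_2=\lambda_3=0$.

After scaling both variables by $\sqrt n$, each fixed moment differs by $O(1/n)$. The polynomial $N_j^{1/2}Q_j(u/\sqrt n)$ has bounded coefficients, so $\lambda_j=O(n^{-j/2-1})$. Moreover,
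$$\lambda_4\sim\frac{3n-2}{n^3}-\frac{3}{n(n+2)}\sim\frac4{n^3}.$$
Under Condition A, Theorem 2 with $j=4$ and $K=24$ shows that the loss has order $n^{-3}$.

## 5 Choosing a subgroup: invariant polynomials

A group is *$t$-homogeneous* if all its invariant polynomials of degree at most $t$ are constant on the unit sphere. Equivalently, it has no nonzero invariant in $\mathrm{Harm}_1,\dots,\mathrm{Harm}_t$.

### 5.1 The obstruction

Rotating a subgroup can make an invariant take its mean value at $\iota$. It cannot do so for the invariant and its square at once. The next result is a quantitative version of the resulting doubling bound for design strengths, which is due to Bannai (1984).

**Proposition 2.** *Fix $d$. If $\mathcal S$ is not $d$-homogeneous, then $\lambda_j\ge cn^{-2d}$ for some $1\le j\le2d$.*

*Proof.* Let $f$ be an invariant of degree at most $d$ that is not constant on the sphere. Put $g=(f-f(\iota))^2$, and split it into invariant harmonic components $g_0,\dots,g_{2d}$. The mean $g_0$ is positive, and $\|g\|_2\le Cg_0$ by inequality (2) in the appendix. Since $g(\iota)=0$, equation (1) gives
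$$g_0\le\sum_{j=1}^{2d}|g_j(\iota)|\le Cg_0\sum_{j=1}^{2d}(N_j\lambda_j)^{1/2}.$$
Thus $N_j\lambda_j\ge c$ for some $1\le j\le 2d$. ∎

It remains to find invariants of low degree.

**Theorem 3.**

1. *For all large $n$, no finite subgroup of $\mathcal H$ is 8-homogeneous.*
2. *Let $\mathcal E$ be the set of dimensions in which a finite 4-homogeneous subgroup exists. Then $\mathcal E$ has $O(x/\log x)$ elements up to $x$.*

The proof averages powers of quadratic forms over conjugacy classes. If enough elements of these classes commute, the resulting polynomial exceeds its mean at one of their common eigenvectors.

### 5.2 Subgroups that attain the bound

**Theorem 4.** *Fix $d$ and $K\ge2d$. Let $\mathcal G_n\subset\mathcal H$ be finite groups, along a sequence $n\to\infty$, such that:*

- *(a) in each fixed degree, the space of invariant polynomials has bounded dimension;*
- *(b) for $1\le r<d$, the smallest dimension of a nonzero invariant subspace of $\mathrm{Harm}_r$ tends to infinity.*

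*Then, for large $n$, some conjugate $\mathcal S$ of $\mathcal G_n$ in $\mathcal H$ has*
$$\lambda_1=\dots=\lambda_{2d-1}=0,\qquad \lambda_j=O(n^{-j})\quad(2d\le j\le K).$$

We apply this to two families. The first is the group of all signed permutation matrices.

For the second, let $n=2^m$ and index the coordinates by $\mathbb F_2^m$. The *real Clifford group* is generated by

- the coordinate permutations given by invertible affine maps of $\mathbb F_2^m$;
- the diagonal matrices with entries $(-1)^{Q(v)}$, where $Q$ is a polynomial of degree at most two;
- the matrix $h=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{n/2}$.

It is finite, with structure $2_+^{1+2m}.O^+_{2m}(2)$ (Nebe et al., 2001).

**Proposition 3.** *The signed permutation groups satisfy (a) and (b) with $d=4$. The real Clifford groups satisfy them with $d=8$.*

*Proof of Theorem 1.* For the lower bounds, combine Theorem 3, Proposition 2 with $d=8$ or $d=4$, and the first part of Theorem 2. For the upper bounds, combine Proposition 3, Theorem 4 and the second part of Theorem 2, with $K=16d$. ∎

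The same results, without Theorem 2, give a statement about group codes.

**Corollary 2.** *For all large $n$, no orbit of a finite orthogonal group is a spherical 16-design. The largest strength of such an orbit is 15 if $n$ is a power of two, and 7 if $n\notin\mathcal E$.*

## 6 Discussion

Finite subgroups can come much closer to the $t$-test than oracle subgroups or ordinary sign-flipping do. They nevertheless reach a limit that polynomially many Monte Carlo draws can pass, and this limit depends on the arithmetic of $n$.

These are asymptotic limits rather than practical recommendations. The losses are very small, our subgroups are very large, and we have not computed the constants. The rotated subgroups are valid under spherical errors, but need not be valid under sign symmetry alone.

We leave open the rate in the remaining dimensions of $\mathcal E$, and the smallest order of a subgroup that attains the rate $n^{-8}$.

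## Appendix: Proofs

### A.1 Preliminaries

Put $\Theta=X/\|X\|$ and $T=\sqrt n\,\iota'\Theta$. In A.1–A.3, the symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ refer to the null distribution, under which $\Theta$ is uniform on the sphere.

The density of $T$ converges to the standard normal density $\varphi$ uniformly on compact sets, and its moments converge too. The $t$-test is $\mathbb I\{T>z_n\}$, where $z_n\to z$.

Under the alternative, $\Theta$ has density $\ell(T)$, where
$$\ell(u)=\mathbb E_R\exp(\mu uR/\sqrt n-\mu^2/2),\qquad R^2\sim\chi_n^2.$$
This function is increasing. Its derivative lies between $c$ and $C$ on $[z-2,z+2]$, and $\mathbb E\ell(T)^2\le e^{\mu^2}$ by Jensen's inequality. Write $\ell_0=\ell(z_n)$.

The polynomials $P_j(u)=N_j^{1/2}Q_j(u/\sqrt n)$ are orthonormal for $T$, so their coefficients converge to those of $\mathrm{He}_j/\sqrt{j!}$. For $f\in\mathrm{Harm}_j$, averaging over the rotations that fix $\iota$ gives
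$$\mathbb E[f\mid T]=f(\iota)N_j^{-1/2}P_j(T).$$
We also use hypercontractivity on the sphere (Beckner, 1992):
$$\|f\|_p\le(p-1)^{j/2}\|f\|_2,\qquad f\in\mathrm{Harm}_j,\quad p\ge2.\tag{2}$$

### A.2 Proof of Proposition 1

Let $\beta(u)$ be the power of the level-$u$ $t$-test. Then $\beta'(u)$ is $\ell$ evaluated at the upper $u$-quantile of $T$. Thus $\beta$ is concave, with $-C\le\beta''\le-c$ near $\alpha$. By concavity and boundedness, for all $u\in[0,1]$,
$$c(u-\alpha)^2\le\beta(\alpha)+\beta'(\alpha)(u-\alpha)-\beta(u)\le C(u-\alpha)^2.$$
The Monte Carlo test has power $\mathbb E\beta(U)$, where $U$ is the $\lfloor\alpha M\rfloor$th smallest of $M-1$ independent uniform variables. The claim follows because $0\le\alpha-\mathbb EU<1/M$ and the variance of $U$ has order $1/M$. ∎

### A.3 Proof of Theorem 2

Let $M=|\mathcal S\iota|$. The values $T_v=\sqrt n\,v'\Theta$, for $v\in\mathcal S\iota$, are almost surely distinct. Let $\tau$ be the $(\lfloor\alpha M\rfloor+1)$th largest. Then $\phi^{\mathcal S}=\mathbb I\{T>\tau\}$. Define
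$$\psi=\phi^{\mathcal S}+(\alpha M-\lfloor\alpha M\rfloor)\,\mathbb I\{T=\tau\}.$$
The average of $\psi$ over the orbit of $\Theta$ is $\alpha$. Hence
$$\mathbb E[\psi s]=\alpha\,\mathbb Es\quad\text{for every integrable invariant function }s.\tag{3}$$
By Cauchy–Schwarz, the power of $\psi$ exceeds that of $\phi^{\mathcal S}$ by an amount between $0$ and $CM^{-1/2}$.

**Lower bound.** Let $s$ be invariant with mean zero. By (3),
$$\mathbb E[\psi\ell]=\mathbb E[\psi(\ell-\ell_0-s)]+\alpha\ell_0\le\mathbb E(\ell-\ell_0-s)_++\alpha\ell_0.$$
The $t$-test has power $\mathbb E(\ell-\ell_0)_++\alpha\ell_0$. Since
$$y_+-(y-s)_+\ge s\,\mathbb I\{y>0\}-|s|\,\mathbb I\{|y|\le|s|\},$$
we obtain
$$\Delta(\mathcal S)\ge\mathbb E[s\,\mathbb I\{T>z_n\}]-\mathbb E[|s|\,\mathbb I\{|\ell-\ell_0|\le|s|\}].\tag{4}$$

If $\lambda_j=0$, take $s=0$. Otherwise, (1) provides an invariant $f\in\mathrm{Harm}_j$ with $\|f\|_2=1$ and $f(\iota)^2=N_j\lambda_j$. We have
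$$\mathbb E[P_j(T)\,\mathbb I\{T>z_n\}]\to\varphi(z)\,\mathrm{He}_{j-1}(z)/\sqrt{j!}\ne0.$$
Take $s=\pm\eta f$ with $\eta>0$. For the appropriate sign, the first term in (4) is at least $c\eta\sqrt{\lambda_j}$.

For the second term, note that $u\mapsto\mathbb E[f^4\mid T=u]$ is a nonnegative polynomial of degree at most $4j$. By (2), its integral over $[z-2,z+2]$ is bounded. Norms on a space of polynomials of fixed degree are equivalent, so the polynomial is bounded on that interval.

On $|T-z_n|\le1$ we have $|\ell-\ell_0|\ge c|T-z_n|$. This region therefore contributes at most
$$C\int_{\mathbb R}\min\{\eta,\eta^4/|u-z_n|^3\}\,du\le C\eta^2.$$
On the complement, $|\ell-\ell_0|\ge c$, and the contribution is at most $\mathbb Es^2/c$. Hence $\Delta(\mathcal S)\ge c\eta\sqrt{\lambda_j}-C\eta^2$. Optimizing over $\eta$ proves the first part.

**Upper bound.** We first control the leak moments of high degree. Expand $t^K=\sum_{j\le K}a_jQ_j(t)$. Cauchy–Schwarz gives $|a_j|\le CN_j^{1/2}n^{-K/2}$. The hypothesis therefore implies
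$$M^{-1}\le\mathbb E(\iota'\bar S\iota)^K\le Cn^{-K/2}.\tag{5}$$
Laplace's formula states that $Q_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For every $j\ge K$, it gives
$$|Q_j(t)|\le\mathbb E\bigl(t^2+(1-t^2)\xi^2\bigr)^{K/2}\le C(t^K+n^{-K/2}).$$
Together with (5), this yields $\sup_{j\ge K}\lambda_j\le Cn^{-K/2}$.

Now set $\sigma^2=\lambda_1+\dots+\lambda_K+n^{-K/8}$ and
$$D(u)=M^{-1}\sum_v\mathbb I\{T_v>u\}-\mathbb P(T>u).$$
By the reproducing property and transitivity on the orbit, the degree-$j$ component of $D(u)$ has squared norm $b_j(u)^2\lambda_j$. Here $b_j(u)=\mathbb E[P_j(T)\mathbb I\{T>u\}]$, so $\sum_jb_j(u)^2\le1$.

Write $D(u)=D_1+D_2$, where $D_1$ collects the degrees up to $K$. By (2), $\|D_1\|_6\le C\sigma$. Since $|D(u)|\le1$, this gives $\|D_2\|_6\le C$. Also $\|D_2\|_2\le Cn^{-K/4}$. By interpolation,
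$$\|D_2\|_4\le\|D_2\|_2^{1/4}\|D_2\|_6^{3/4}\le Cn^{-K/16}.$$
Thus $\|D(u)\|_4\le C\sigma$, uniformly in $u$.

For $0<r\le1$, the event $\tau>z_n+r$ implies $D(z_n+r)\ge cr$. Likewise, $\tau<z_n-r$ implies $D(z_n-r)\le-cr$. Consequently,
$$\mathbb P(|\tau-z_n|>r)\le C\sigma^4/r^4,\qquad\|\min\{|\tau-z_n|,1\}\|_2\le C\sigma.\tag{6}$$

The loss of $\psi$ equals $\mathbb E[(\phi^{\mathcal H}-\psi)(\ell-\ell_0)]$. By Cauchy–Schwarz and (6), the event $|\tau-z_n|>1$ contributes at most $C\sigma^2$.

The two tests differ only when $T$ lies between $z_n$ and $\tau$. Their difference has a constant sign on each orbit, so its absolute value has orbit average $|D(z_n)|$. The remaining contribution is therefore at most
$$C\,\mathbb E\bigl[|D(z_n)|\min\{|\tau-z_n|,1\}\bigr]\le C\sigma^2.$$
Finally, replacing $\psi$ by $\phi^{\mathcal S}$ costs at most $CM^{-1/2}\le C\sigma^2$, by (5). ∎

### A.4 Proof of Theorem 3

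We first prove three lemmas. Throughout, $G\subset\mathcal H$ is finite, and irreducibility refers to $\mathbb R^n$. Call $g\in G$ *active* if $g+g^{-1}$ is not a scalar matrix.

**Lemma 1.** *Let $\mathcal C$ be a nonempty set of active elements that is closed under conjugation by $G$. Suppose it has a pairwise commuting subset of size $\theta|\mathcal C|$. If $G$ is 4-homogeneous, then $\theta n\le2$. If $G$ is 8-homogeneous, then $\theta n^2\le60$.*

*Proof.* Let $B_g$ be the traceless part of $g+g^{-1}$, scaled so that $\operatorname{tr}B_g^2=n$. For $r\in\{2,4\}$, the polynomial
$$f_r(x)=|\mathcal C|^{-1}\sum_{g\in\mathcal C}(x'B_gx)^r$$
is invariant and has degree $2r$. For a standard normal vector $Y$,
$$\mathbb E(Y'B_gY)^2=2n,\qquad\mathbb E(Y'B_gY)^4=12n^2+48\operatorname{tr}B_g^4\le60n^2.$$
The spherical means of $f_2$ and $f_4$ are therefore at most $2/n$ and $60/n^2$.

The matrices $B_g$ from the commuting subset have a common orthonormal eigenbasis. Each satisfies $n^{-1}\operatorname{tr}B_g^r\ge1$, so the average of $f_r$ over this basis is at least $\theta$. If $f_r$ is constant on the sphere, this average equals its spherical mean. ∎

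Call a subgroup *small* if its real linear span is a division algebra. Its complex irreducible constituents then have degree at most two. The only small quasisimple group is $\mathrm{SL}_2(5)$.

**Lemma 2.** *Let $G$ be 4-homogeneous. Then $G$ is irreducible, and each normal subgroup has a single isotypic component. If $G$ permutes a family of pairwise commuting subgroups $L_1,\dots,L_r$ by conjugation, then each $L_i$ is small or irreducible.*

*Proof.* A nonzero proper invariant subspace, with orthogonal projection $P$, would give the invariant $\|Px\|^2$. Several isotypic components of a normal subgroup would give $\sum_i\|P_ix\|^4$. Neither is constant on the sphere.

The product $L_1\cdots L_r$ is normal and preserves the isotypic components of each $L_i$. Hence each $L_i$ also has a single isotypic component. Its span is then a matrix algebra $M_{a_i}(\mathbb D_i)$, where $\mathbb D_i$ is a real division algebra of dimension $e_i$. We have $a_ie_i\le n$, with equality exactly when $L_i$ is irreducible.

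The traceless symmetric matrices in this algebra form a space of dimension $(a_i-1)(1+a_ie_i/2)$. Let $f_i(x)$ be the squared Frobenius norm of the projection of $xx'$ onto this space. For a traceless symmetric $B$ of unit norm, the spherical mean of $(x'Bx)^2$ is $2/(n(n+2))$. Hence $f_i$ has mean
$$\frac{a_i-1}{n}\cdot\frac{a_ie_i+2}{n+2}.$$

A minimal orthogonal projection $P$ in the algebra has rank $n/a_i$. If a unit vector $x$ lies in its range, projecting $xx'$ onto $P-I/a_i$ shows that $f_i(x)\ge(a_i-1)/n$. Since the algebras commute, one unit vector has this property for all $i$.

The quartic $\sum_if_i$ is invariant, so it is constant on the sphere. This forces $a_i=1$ or $a_ie_i=n$ for every $i$. ∎

**Lemma 3.** *Let $G$ be 4-homogeneous and let $n$ be large. Then at least one of the following holds.*

1. *$n$ is a prime power or twice a prime power, and $G$ is not 8-homogeneous.*
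2. *$G$ has an irreducible quasisimple normal subgroup.*

*Proof.* Let $Z$ be a maximal abelian normal subgroup. By Lemma 2 it spans $\mathbb R$ or $\mathbb C$. So it is cyclic, and its centralizer $G_0$ has index at most two. Every abelian normal subgroup of $G$ contained in $G_0$ lies in $Z$.

Let $F$ be the Fitting subgroup of $G_0$. Its center is $Z$, and its nilpotency class is at most two. Otherwise the second-to-last nontrivial term of its lower central series would be abelian and normal, but not central.

Commutation is thus a nondegenerate alternating pairing on $F/Z$, with values in the cyclic group $Z$. It follows that $[F:Z]=k^2$, that the complex irreducible constituents of $F$ have degree $k$, and that their characters vanish outside $Z$. Also, $F$ has an abelian subgroup $A\supseteq Z$ of index $k$.

By Lemma 2, each Sylow subgroup of $F$ and each component of $G_0$ is small or irreducible. (The components are the quasisimple subnormal subgroups, and they commute pairwise.) There are three cases.

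*A Sylow subgroup of $F$ is irreducible.* Then $n$ is a prime power or twice one, and $n\in\{k,2k\}$. An inactive element outside $Z$ has trace zero, so it satisfies $g^2=-I$. At most half of the abelian group $A$ satisfies this equation. Taking $\mathcal C$ to be the active elements of $F$ gives
$$\theta\ge(1/2-1/k)/k\ge1/(4n).$$
Lemma 1 yields the first alternative.

*A component is irreducible.* Any distinct conjugate commutes with it, and is therefore small by Schur's lemma. That conjugate is also irreducible, which is impossible for $n>4$. So the component is normal.

*All these subgroups are small.* Then $k\le2$, and the components are $r$ copies $L_i$ of $\mathrm{SL}_2(5)$, with $2^r\le n$. The generalized Fitting subgroup $F^*=FL_1\cdots L_r$ satisfies $[F^*:Z]\le4\cdot60^r$.

The group $F^*$ contains its centralizer in $G_0$ (Aschbacher, 2000, §31). Hence $G_0/Z$ embeds in the group of automorphisms of $F^*$ that fix $Z$ pointwise. Those that also act trivially on $F^*/Z$ correspond to homomorphisms from $F^*/Z$ to the cyclic group $Z$. So $[G:Z]$ is bounded in terms of $r$. Since $n\le2[G:Z]$, a large $n$ forces $r\ge2$.

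Let $\mathcal C$ consist of the active elements in the products $L_iL_j$. It is nonempty, because a product of elements of order four from $L_1$ and $L_2$ is a non-scalar involution. As $|\mathcal C|=O(\log^2n)$, Lemma 1 with $\theta=1/|\mathcal C|$ contradicts 4-homogeneity. ∎

*Proof of Theorem 3.* Let $G$ be 4-homogeneous, with $n$ large. We show that $G$ is not 8-homogeneous, and count the possible $n\le x$.

The first alternative of Lemma 3 contributes $O(x/\log x)$ dimensions. So let $L$ be an irreducible quasisimple normal subgroup. Then $n$ is a complex character degree of $L$, or twice one. As $|L|$ is large, the classification of finite simple groups shows that $L/Z(L)$ is alternating or of Lie type, with no exceptional Schur multiplier.

**Alternating groups.** If $L$ is the double cover of $A_m$, then $n\ge2^{(m-3)/2}$ (Schur, 1911). Take the elements of order seven above the 7-cycles. Each is conjugate to all its nontrivial powers, so it is active. There are at most $m^7$ of them, which contradicts Lemma 1.

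If $L=A_m$, take the double transpositions. Those formed from a fixed maximal matching commute, so $\theta\sim m^{-2}$. Lemma 1 gives $n\le(2+o(1))m^2$. For large $m$, the nontrivial degrees below $3m^2$ are
$$m-1,\qquad m(m-3)/2,\qquad(m-1)(m-2)/2,$$
and these representations are real (Rasala, 1977).

If $n=m-1$, then $G$ permutes the $m$ lines fixed by the point stabilizers of $A_m$. For unit vectors $v_i$ on these lines, $\sum_i(v_i'x)^4$ is invariant. It has mean at most $3m/n^2<1$ and value at least one at $v_1$, a contradiction.

The other two degrees contribute $O(\sqrt x)$ dimensions. They have $\theta n^2\to\infty$, so $G$ is not 8-homogeneous.

**Groups of Lie type.** Let $L/Z(L)$ be defined over $\mathbb F_q$, of characteristic $p$. The center of $L$ has order prime to $p$, so $p$-subgroups of $L/Z(L)$ lift uniquely to $L$.

Let $\nu$ be the number of long root subgroups. For the Suzuki and Ree groups, we use the centers of the Sylow $p$-subgroups. In each case these subgroups are conjugate and isomorphic to $(\mathbb F_q,+)$, and
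$$\nu\le Cq^{2a-1},\qquad n\ge cq^a,\tag{7}$$
with absolute constants and the following values of $a$.

| Type | $a$ | Type | $a$ |
|---|---|---|---|
| $\mathrm{PSL}_m$, $\mathrm{PSU}_m$ | $m-1$ | ${}^3D_4$ | $5$ |
| $\mathrm{PSp}_{2m}$ | $m$ | ${}^2F_4$ | $11/2$ |
| $\mathrm P\Omega_m$, $m\ge7$ | $m-3$ | $F_4$ | $8$ |
| ${}^2B_2$ | $3/2$ | $E_6$, ${}^2E_6$ | $11$ |
| ${}^2G_2$ | $2$ | $E_7$ | $17$ |
| $G_2$ | $3$ | $E_8$ | $29$ |

The first bound in (7) comes from the index of the parabolic subgroup that normalizes a long root subgroup. The second is the minimal degree bound of Landazuri and Seitz (1974), as corrected by Seitz and Zalesskii (1993).

We claim that each long root subgroup has at least $q/3$ active elements.

- If $p=2$, all its non-identity elements are non-scalar involutions, and so are active.
- Let $q\ge7$ be odd. The normalizer moves each nontrivial character of the root subgroup through at least $(q-1)/2\ge3$ characters. So two characters $\chi_1,\chi_2$ occur with $\chi_2\ne\chi_1^{\pm1}$. Inactive elements lie in the kernels of $\chi_1\chi_2$ and $\chi_1\chi_2^{-1}$, which together cover at most two thirds of the subgroup.
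- If $q\in\{3,5\}$, then $L$ is classical of large rank. It contains commuting long root elements $t_v$, indexed by the nonzero vectors of a space of dimension at least three over $\mathbb F_p$, that depend linearly or quadratically on $v$. In the linear case, take transvections with a common center. In the orthogonal case, take Eichler transformations with a common singular vector, with $v$ in a totally singular subspace. In the remaining cases, take transvections along a totally isotropic subspace.

  A character of the group they generate thus defines a form of degree at most two in $v$. This form has a nonzero root by Chevalley's theorem. Some $t_v$ therefore has eigenvalue one, so it and its nontrivial powers are active.

Let $\mathcal C$ consist of the active elements in the $G$-conjugates of a long root subgroup. Allowing for graph automorphisms, there are at most $2\nu$ such conjugates. If $\kappa$ long root subgroups commute pairwise, then $\theta\ge\kappa/(6\nu)$. By (7),
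$$\theta n^2\ge cq\kappa.$$
In a classical group, $\kappa$ can be taken to tend to infinity with the rank, by using root subgroups in disjoint blocks. Hence $q\kappa\to\infty$ as $|L|\to\infty$, and Lemma 1 completes the first part.

It remains to count the dimensions $n\le x$ that arise from Lie type. The nontrivial degrees of $\mathrm{SL}_2(q)$ are among $q$, $q\pm1$ and $(q\pm1)/2$. They contribute $O(x/\log x)$ dimensions.

For the other types, $a\ge3/2$ and $q^a\le Cx$. Also, $n$ divides $2|\widetilde L|$, where $\widetilde L$ is the universal cover, and $\log|\widetilde L|=O(a^2\log q)$.

There are $O(x^{2/3})$ such groups with $a\le10$. Each has order $x^{O(1)}$, and this order has $x^{o(1)}$ divisors.

There are $O(x^{1/10}\log x)$ groups with $a>10$. For each, $2|\widetilde L|$ has $O(\log^2x)$ prime factors. The number of its divisors up to $x$ is therefore at most
$$x^{2/3}\prod_{\text{primes }\pi\,\mid\,2|\widetilde L|}(1-\pi^{-2/3})^{-1}\le x^{2/3}\exp\bigl(O(\log^{2/3}x)\bigr).$$
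Both totals are $o(x/\log x)$. ∎

### A.5 Proof of Theorem 4

We start at a standard normal vector $Y$ and move a bounded distance to a common zero of the invariants of low degree. The gradient calculation follows the contraction method of Nualart and Ortiz-Latorre (2008).

Choose a homogeneous basis $f_1,\dots,f_k$ of the harmonic invariants of degrees $1,\dots,2d-1$, orthonormal under the law of $Y$. By (a), $k$ is bounded. Write $f_a(x)=\langle F_a,x^{\otimes j_a}\rangle$, with $F_a$ symmetric and traceless. Then $f_a(Y)$ is the multiple Wiener integral of $F_a$, and $\|F_a\|\le1$ in Frobenius norm.

**Contractions.** For $0<r<j_a$, regard $F_a$ as a matrix with $r$ row indices and $j_a-r$ column indices. Its top singular spaces are invariant subspaces of $\mathrm{Harm}_r$ and $\mathrm{Harm}_{j_a-r}$. One of these two degrees is less than $d$. By (b), the multiplicity of the top singular value tends to infinity, so the operator norm is $o(1)$.

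Let $F_a\otimes_rF_b$ denote contraction over $r$ indices. It follows that
$$\|F_a\otimes_rF_b\|=o(1)\quad\text{for }r\ge1,\text{ unless }r=j_a=j_b.\tag{8}$$

**Derivatives.** The product formula writes a product of two multiple Wiener integrals as a linear combination of the integrals of their symmetrized contractions. The coefficients depend only on the degrees (Nourdin and Peccati, 2012, §2.7). Applying it to $\sum_i\partial_if_a\,\partial_if_b$ and using (8) gives
$$\nabla f_a(Y)'\nabla f_b(Y)=j_a\,\mathbb I\{a=b\}+o_{\mathbb P}(1).\tag{9}$$

For $2\le l\le j_a$, regard the tensor of $l$th derivatives of $f_a$ at $Y$ as an $n\times n^{l-1}$ matrix $J$. Applying the product formula to each entry of $J'J$ gives
$$\mathbb E\|J\|_{\mathrm{op}}^4\le\mathbb E\|J'J\|^2\le C\sum_{r=1}^{j_a-l+1}\|F_a\otimes_rF_a\|^2=o(1).$$
By Taylor's formula, uniformly over $w$ in any ball of fixed radius,
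$$f_a(Y+w)=f_a(Y)+\nabla f_a(Y)'w+o_{\mathbb P}(1).\tag{10}$$

**A common zero.** Write $f=(f_1,\dots,f_k)$. For $s\in\mathbb R^k$, put $w(s)=\sum_as_a\nabla f_a(Y)/j_a$. By (9) and (10),
$$f(Y+w(s))=f(Y)+s+o_{\mathbb P}(1),$$
uniformly on bounded sets of $s$.

Fix $\rho$ such that $\|f(Y)\|\le\rho$ with probability at least $3/4$. For large $n$, with probability at least $2/3$, the map $s\mapsto s-f(Y+w(s))$ sends the ball of radius $\rho+1$ into itself, and $\|w(s)\|=O(1)$ on that ball. Brouwer's theorem gives a point $y$ with $f(y)=0$ and $\|y-Y\|=O(1)$.

**The remaining degrees.** Choose a homogeneous Gaussian-orthonormal basis of the harmonic invariants of degrees $2d,\dots,K$. It has bounded size by (a). Every derivative tensor of a basis element has bounded expected squared norm at $Y$. With positive probability we may therefore also require that all these tensors are bounded, and that $\|Y\|\ge\sqrt n/2$. Taylor's formula then gives $g(y)=O(1)$ for every basis element $g$.

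If $g$ has degree $j$, its spherical normalization is $(\mathbb E\|Y\|^{2j})^{1/2}g$. This is $O(1)$ at $y/\|y\|$. Conjugate $\mathcal G_n$ by an orthogonal matrix that sends $y/\|y\|$ to $\iota$. Both claims now follow from (1). ∎

### A.6 Proof of Proposition 3

Jordan's theorem states that a finite linear group of bounded degree has an abelian normal subgroup of bounded index. Now consider perfect groups that have a single non-abelian composition factor, whose order tends to infinity. Every nontrivial quotient retains that factor. So these groups eventually act trivially in every representation of bounded degree.

**Signed permutations.** The invariants are the symmetric polynomials in $x_1^2,\dots,x_n^2$, which gives (a).

The even permutations combined with an even number of sign changes form a perfect group as above, with composition factor $A_n$. For large $n$, its invariants of degree at most three are spanned by $1$ and $\|x\|^2$. It therefore fixes no nonzero element of $\mathrm{Harm}_r$ for $1\le r\le3$. This gives (b).

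**Clifford groups.** For large $m$, the preimage of $\Omega^+_{2m}(2)$ is a perfect subgroup as above. It has index two and contains the first two kinds of generators. A nonzero invariant subspace of bounded dimension must therefore contain a nonzero tensor $F$ that is fixed by those generators and satisfies $hF=\pm F$.

We determine all such tensors of a fixed order $r<m$, following the argument of Runge (1996) and Nebe et al. (2001). Regard $F$ as a function on $r\times m$ binary matrices.

Invariance under $\mathrm{GL}_m(2)$ makes $F$ depend only on the column span. Invariance under the diagonal generators makes it vanish unless this span is self-orthogonal. By Möbius inversion,
$$F=\sum_V a_V\,\mathbf 1_V^{\otimes m},$$
where $V$ runs through the self-orthogonal subspaces of $\mathbb F_2^r$.

The generator $h$ acts on the first column by $\mathbf 1_V\mapsto|V|2^{-r/2}\mathbf 1_{V^\perp}$. The tensors $\mathbf 1_V^{\otimes(m-1)}$ are linearly independent. Hence $hF=\pm F$ forces $V=V^\perp$ whenever $a_V\ne0$.

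The number of self-dual codes of length $r$ does not depend on $m$, which gives (a). Every self-dual code of length less than eight is a direct sum of copies of $\{00,11\}$, and its tensor defines the polynomial $\|x\|^r$. No nonzero multiple of this polynomial is harmonic, which gives (b). ∎
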